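\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{indentfirst}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\inner}[1]{\left\langle#1\right\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\mathbf{e}}
\DeclareMathOperator{\sgn}{sgn}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\numberwithin{equation}{section}

\title{Evaluation Complexity of Nonlinear Production - Consumption Equilibrium:
Size, Condition Number and Accuracy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}

R.~Polyak showed that a nonlinear production - consumption equilibrium (NPCE) can be found to relative accuracy $\epsilon$ with $\mathcal O(K\ln\epsilon^{-1})$ evaluations of the production, consumption and factor operators. Here $K=\varkappa^{-2}$ for his pseudo-gradient projection method, $K=\varkappa^{-1}$ for his extra pseudo-gradient method, and $\varkappa$ is the respective condition number.

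We determine how far these bounds can be improved when only evaluations are counted. Let there be $n\ge2$ products and at most $n$ factors, let $\epsilon\le1/2$, and let $K$ exceed an absolute constant. Then the optimal worst-case number of evaluations is, up to absolute constant factors,
$$\min\{n,K\}\,\ln\frac{1+K/n}{\epsilon}.$$

Under Polyak's conditions, which require strong monotonicity only at the equilibrium, this holds for both deterministic and randomized methods.

For deterministic methods it also holds for globally strongly monotone Lipschitz operators, and for fixed points of Euclidean contractions of $\R^n$ with factor $1-1/K$.

For Lipschitz operators that are only monotone, the deterministic complexity of reaching a small relative residual $\epsilon$ is of order $n\ln(1+1/(n\epsilon))$.

\section{Introduction}

In 2022 R.~Polyak \cite{Polyak} combined linear programming and the input-output model into the NPCE and reduced it to a variational inequality (VI) on an orthant. He solved the VI by the pseudo-gradient projection (PGP) and the extra pseudo-gradient (EPG) methods.

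His closing remarks attribute the complexity of NPCE to the condition number, the size and the accuracy. In his bounds, however, the size affects only the cost of a step. We ask how the smallest possible number of operator evaluations depends on the three parameters together.

Lower bounds of this kind go back to A.~Nemirovski and D.~Yudin \cite{NY}. For linear equations and contractions, the bound $K\ln\epsilon^{-1}$ is due to Nemirovski \cite{Nem91,Nem92}. Versions for games and fixed points are in \cite{IAGM,PR}, and versions for randomized linear solvers are in \cite{DEM,Shamir}. These results use affine operators. An affine operator is identified by $n+1$ evaluations, so the dimension has to grow with the accuracy.

Under conditions imposed only at the solution, Guille-Escuret et al.\ \cite{GGIM} proved that the gradient method is exactly optimal, again for fewer steps than the dimension. They conjectured that a rate like $2^{-s/n}$ is attainable when the number of steps $s$ is unrestricted.

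In a fixed dimension, the theory of smooth strongly convex minimization \cite[Chapter 7]{NY} gives the lower bound $\min\{n,\sqrt K\}\ln\epsilon^{-1}$, up to a logarithmic factor. Gradients of smooth convex functions cannot give more than $\sqrt K$, because they admit acceleration. In the other direction, Huang, Khachiyan and Sikorski \cite{HKS} found the fixed point of a contraction by cutting planes, with $\mathcal O(n\ln(K/\epsilon))$ evaluations for $K\ge n$. We know of no earlier bounds that match in all three parameters.

We prove that the answer is of order
\begin{equation}\label{eq:Psi}
\Psi(n,K,\epsilon)=\min\{n,K\}\,\ln\frac{1+K/n}{\epsilon}
\end{equation}
for all $n\ge2$, $0<\epsilon\le1/2$ and $K\ge K_0$, where $K_0$ is an absolute constant.

For $K\le n$ this says that the evaluation bounds of PGP and EPG have the optimal order, however small $\epsilon$ is. For $K$ much larger than $n$ they do not. For example, for $K=n\ln n$ and fixed $\epsilon$, the bounds of \cite{Polyak} and \cite{HKS} are both of order $n\ln n$, while the complexity is of order $n\ln\ln n$.

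The proof has three building blocks.

\begin{enumerate}
\item First, a deterministic cutting plane method attains (\ref{eq:Psi}) under either set of conditions used in \cite{Polyak} for linear convergence (Theorem \ref{th:upper}). It combines classical tools and does not need the initial distance to the equilibrium.

\item Second, no deterministic method does better, even for globally strongly monotone Lipschitz operators (Theorem \ref{th:det}). The main new tool is a non-potential smoothing of the gradient of a maximum, which is monotone and Lipschitz and yet never looks beyond the first maximizer. It lets us use the same coordinates at every scale.

\item Third, if strong monotonicity is required only at the equilibrium, then no randomized method does better either (Theorem \ref{th:rand}).
\end{enumerate}

The first two blocks also give the deterministic complexity for Euclidean contractions (Corollary \ref{cor:contr}) and for NPCE with merely monotone Lipschitz operators (Theorem \ref{th:mono}).

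\section{Evaluation Complexity of NPCE}

Let $1\le m\le n$. Let $A\ge0$ be a productive $n\times n$ balance matrix and $B\ge0$ an $m\times n$ technological matrix, both without zero rows or columns. The operators $p:\R^n_+\to\R^n_+$, $c:\R^n_+\to\R^n$ and $r:\R^m_+\to\R^m_+$ are continuous. For $y=(x,\lambda,v)$ in $\Omega=\R^{2n+m}_+$ put
$$g(y)=\big((I-A)^T\lambda-p(x)-B^Tv;\ c(\lambda)-(I-A)x;\ Bx-r(v)\big).$$
By \cite[Theorem 1]{Polyak}, $y^*\in\Omega$ is an NPCE if and only if
\begin{equation}\label{eq:VI}
\inner{g(y^*),y-y^*}\le0,\quad\forall y\in\Omega.
\end{equation}

We use the strong monotonicity conditions
\begin{equation}\label{eq:mon}
\begin{aligned}
\inner{p(x)-p(x'),x-x'}&\ge\delta\norm{x-x'}^2,\\
\inner{c(\lambda)-c(\lambda'),\lambda-\lambda'}&\le-\delta\norm{\lambda-\lambda'}^2,\\
\inner{r(v)-r(v'),v-v'}&\ge\delta\norm{v-v'}^2,
\end{aligned}
\end{equation}
and the Lipschitz conditions
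\begin{align}
\norm{g(y)-g(y^*)}&\le\ell\norm{y-y^*},\quad\forall y\in\Omega,\label{eq:calm}\\
\norm{g(y)-g(y')}&\le L\norm{y-y'},\quad\forall y,y'\in\Omega.\label{eq:lip}
\end{align}

For $0<\delta\le\ell\le L\le\infty$ with $\ell$ finite, the class $\mathcal W(\delta,\ell,L)$ consists of the economies that have an NPCE $y^*$ and satisfy (\ref{eq:calm}), (\ref{eq:lip}), and (\ref{eq:mon}) with $y'=y^*$. The case $L=\infty$ corresponds to the well defined operators of \cite[Theorem 3]{Polyak}, and $\ell=L$ to \cite[Theorem 5]{Polyak}. We put
\begin{equation}\label{eq:K}
K=\min\{L/\delta,\ \ell^2/\delta^2\}.
\end{equation}

The class $\mathcal M(\delta,L)$ consists of the economies that have an NPCE and satisfy (\ref{eq:lip}) and (\ref{eq:mon}) for all $y,y'\in\Omega$. For $\delta>0$ it is contained in $\mathcal W(\delta,L,L)$, and $K=L/\delta$.

\textbf{Remark 1}. In \cite{Polyak} the operator $c$ is declared nonnegative. This cannot hold on the whole orthant, since (\ref{eq:mon}) gives $c_i(\lambda^*+t\e_i)\le c_i(\lambda^*)-\delta t$ for all $t>0$. We therefore let $c$ take negative values. In our examples $c$ is affine and positive near $\lambda^*$.

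A method knows $A$, $B$, the parameters of the class, $\epsilon$ and a starting point $y_0\in\Omega$. An evaluation at $y\in\Omega$ returns $p(x)$, $c(\lambda)$ and $r(v)$. The points are chosen adaptively by arbitrary rules, and all other computation is free. The method has to return an $\epsilon$-approximation, that is, a point $\hat y\in\Omega$ with
$$\norm{\hat y-y^*}\le\epsilon\norm{y_0-y^*}.$$
A randomized method has to do so with probability at least $2/3$ for each economy and starting point. We count evaluations in the worst case. All constants hidden in $\mathcal O$ and $\Theta$ are absolute.

One PGP step is $y^+=P_\Omega(y+\delta\ell^{-2}g(y))$. One EPG step is
$$y^+=P_\Omega\big(y+tg(P_\Omega(y+tg(y)))\big),\qquad t=(2L)^{-1}.$$
By Theorems 3 and 5 of \cite{Polyak}, on $\mathcal W(\delta,\ell,L)$ they multiply $\norm{y-y^*}^2$ by at most $1-\delta^2/\ell^2$ and $1-\delta/(L+2\delta)$, respectively. Let $T$ be the projection $P_\Omega$ followed by the better of the two steps. It costs at most two evaluations, and with $N=2n+m$ and $H=3K$ we have
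\begin{equation}\label{eq:T}
\norm{T(y)-y^*}^2\le(1-H^{-1})\norm{y-y^*}^2,\quad\forall y\in\R^N.
\end{equation}

\section{Gaussian Centroid Method for finding NPCE}

The method of centers of gravity was introduced in the 60s by Levin \cite{Levin} and Newman \cite{Newman}. Its usual analysis inscribes a ball in the localization set, which here gives $\mathcal O(N\ln(H/\epsilon))$ steps. We inscribe an intersection of slabs instead, and estimate its measure in the manner of Gluskin \cite{Gluskin}. We claim no novelty for that estimate. Dimension-dependent bounds for convex problems with a separation oracle are studied in \cite{AllDim}.

We need two known facts.

First, for a log-concave probability density, every half-space containing the centroid has probability at least $1/e$ (see \cite[Lemma 5.12]{LV}).

Second, a centered Gaussian vector $(X_1,\dots,X_t)$ satisfies \v Sid\'ak's inequality \cite{Sidak}:
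$$\Pr(\max_s|X_s|\le\rho)\ge\prod_s\Pr(|X_s|\le\rho).$$

Let $T$ satisfy (\ref{eq:T}) and put $f(y)=y-T(y)$. Expanding the square gives
$$2\inner{f(y),y-y^*}\ge\norm{f(y)}^2+H^{-1}\norm{y-y^*}^2.$$
Therefore
\begin{equation}\label{eq:angle}
\inner{f(y),y-y^*}\ge H^{-1/2}\norm{f(y)}\norm{y-y^*}
\end{equation}
and
\begin{equation}\label{eq:dist}
\tfrac12\norm{f(y)}\le\norm{y-y^*}\le2H\norm{f(y)}.
\end{equation}
If the method meets a point with $f(y)=0$, it has found $y^*$ and stops.

Shift the origin to $y_0$. Let $\nu$ be the law of $(\zeta,\tau)$, where $\zeta$ is standard Gaussian in $\R^N$ and $\tau$ is independent of $\zeta$ and uniform on $[0,4\sqrt N/\norm{f(0)}]$. The variable $\tau$ accounts for the unknown distance to $y^*$.

Start with $C_0=\R^{N+1}$. At step $s$ find the centroid $(\zeta_s,\tau_s)$ of $\nu$ restricted to $C_{s-1}$, and put
$$y_s=\frac{\zeta_s}{\tau_s},\qquad h_s=\frac{f(y_s)}{\norm{f(y_s)}},\qquad
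C_s=\{(\zeta,\tau)\in C_{s-1}:\inner{h_s,\tau y_s-\zeta}\ge0\}.$$
After $t$ steps return the point $\hat y$ of least norm in the closed convex set
$$Y=\{y:\inner{h_s,y_s-y}\ge H^{-1/2}\norm{y_s-y},\ 1\le s\le t\}.$$

\begin{lemma}\label{lm:centroid}
For $0<\epsilon\le1/2$, after $t=\mathcal O\big(N\ln\frac{1+H/N}{\epsilon}\big)$ steps we have $\norm{\hat y-y^*}\le\epsilon\norm{y_0-y^*}$.
\end{lemma}

\begin{proof}
Each cut passes through the centroid of a log-concave density. Hence
\begin{equation}\label{eq:shrink}
0<\nu(C_t)\le(1-1/e)^t,
\end{equation}
and the steps are well defined.

Let $R=\norm{y^*}$. By (\ref{eq:angle}) we have $y^*\in Y$, so $\norm{\hat y}\le R$. Suppose that $\norm{\hat y-y^*}>\epsilon R$. The midpoint $\bar y$ of $\hat y$ and $y^*$ has $\norm{\bar y}\le R$, and for all $s$
$$\inner{h_s,y_s-\bar y}\ge\frac{\norm{y_s-\hat y}+\norm{y_s-y^*}}{2\sqrt H}\ge\frac{\epsilon R}{2\sqrt H}.$$
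Put
$$\bar\tau=\sqrt N/R,\qquad\rho=\tfrac12\epsilon\sqrt{N/H},\qquad Z=\{\zeta:\max_s|\inner{h_s,\zeta}|\le\rho\}.$$
Then $C_t$ contains every $(\zeta,\tau)$ with $\bar\tau\le\tau\le2\bar\tau$ and $\zeta\in\tau\bar y+Z$. By (\ref{eq:dist}), this range of $\tau$ has probability $\norm{f(0)}/(4R)\ge1/(8H)$.

Let $\gamma$ be the standard Gaussian measure. Since $Z=-Z$, for such $\tau$ we have
$$\gamma(\tau\bar y+Z)=e^{-\norm{\tau\bar y}^2/2}\int_Z\cosh\inner{\tau\bar y,\zeta}\,d\gamma(\zeta)\ge e^{-2N}\gamma(Z).$$
Let $\sigma=\min\{1,\rho/2\}$. The centered Gaussian density with covariance $\sigma^2I$ is at most $\sigma^{-N}$ times the standard one, and it gives each slab probability at least $0.95$. By \v Sid\'ak's inequality $\gamma(Z)\ge\sigma^N0.95^t$. Thus
$$\nu(C_t)\ge(8H)^{-1}e^{-2N}\sigma^N0.95^t.$$
Since $0.95/(1-1/e)>3/2$, from (\ref{eq:shrink}) we obtain
$$t\ln\tfrac32\le\ln(8H)+2N+N\ln\max\{1,4\epsilon^{-1}\sqrt{H/N}\}.$$
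As $\ln H\le N+\ln(1+H/N)$, this fails for a suitable $t$ of the stated order.
\end{proof}

\begin{theorem}\label{th:upper}
For $0<\epsilon\le1/2$ there is a deterministic method that finds an $\epsilon$-approximation on $\mathcal W(\delta,\ell,L)$ with $\mathcal O(\Psi(n,K,\epsilon))$ evaluations.
\end{theorem}

\begin{proof}
For $K\le n$ apply $T$ repeatedly, $\lceil2H\ln\epsilon^{-1}\rceil$ times. For $K>n$ use Lemma \ref{lm:centroid}, where $2n\le N\le3n$, and project $\hat y$ on $\Omega$.
\end{proof}

The proof uses only (\ref{eq:T}), so the signs of $p$ and $r$ play no role in it.

\section{Hard Instances of NPCE}

Both lower bounds hide the equilibrium in the same way. Let $K_0=10^8$; we make no attempt to optimize constants. Let $n\ge2$, $K\ge K_0$ and $0<\epsilon\le1/2$. Put
$$k=\min\{n-1,\lfloor K/K_0\rfloor\},\qquad
\omega=2\Big(\frac{K}{K_0k}\Big)^{1/4},\qquad
J=\Big\lfloor\log_{20}\frac{9\omega}{\epsilon}\Big\rfloor,$$
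$$w=\omega\sqrt k,\qquad\Lambda=40w^2,\qquad a_j=20^{-j}.$$
Then $k\ge1$, $\omega\ge2$, $J\ge1$ and $4k\le w^2$. From $k\omega^4=16K/K_0$ we get
\begin{equation}\label{eq:par}
148\Lambda+3\le K,\qquad 32\Lambda k^{-1/2}+3\le\sqrt K.
\end{equation}
Also $k\ge\min\{n,K\}/(2K_0)$, $J\ge\frac12\log_{20}(9\omega/\epsilon)$ and $1+K/n\le K_0\omega^4\le(9\omega)^9$. Hence there is an absolute constant $c_0>0$ with
\begin{equation}\label{eq:kJ}
kJ\ge c_0\Psi(n,K,\epsilon).
\end{equation}

Number the coordinates of $\R^n$ from $0$ to $n-1$. Take signs $\sigma^j_i=\pm1$ for the stages $1\le j\le J$ and the coordinates $1\le i\le k$, and one last sign $\sigma^*=\pm1$. Define
$$z^0=0,\qquad z^j=z^{j-1}+a_j\sum_{i=1}^k\sigma^j_i\e_i,\qquad z^*=z^J+\sigma^*wa_J\e_0.$$
We also write $\hat z^j=z^j$ for $j<J$ and $\hat z^J=z^*$. All these points have norm less than $w$. For $1\le j\le J$ and $1\le i\le k$ we have
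\begin{equation}\label{eq:tail}
|z^*_i-z^j_i|\le a_j/19,\qquad
\max\big\{\norm{z^*-z^{j-1}}^2,\ \norm{\hat z^j-z^{j-1}}^2\big\}\le2w^2a_j^2.
\end{equation}

The sign $\sigma^*$ will stay invisible until all $J$ stages are passed. It moves $z^*$ much farther than the last stage does when $K/n$ is large, and this produces the term $K/n$ in (\ref{eq:Psi}).

Let $F:\R^n\to\R^n$ satisfy
\begin{equation}\label{eq:F}
F(z^*)=0,\qquad\norm{F(\xi)-\xi}\le\Lambda,\qquad\norm{F(\xi)-F(\xi')}\le37\Lambda\norm{\xi-\xi'}.
\end{equation}
Put $\mu=\min\{\delta,1/2\}$ and $A=(1-\mu)I$, and let all entries of $B$ equal $\delta/\sqrt{mn}$. With $\bar x=\Lambda\mathbf 1$ and $\bar\lambda=8\delta\mu^{-1}\Lambda\mathbf 1$ define
\begin{equation}\label{eq:econ}
\begin{gathered}
p(x)=\mu\bar\lambda+4\delta F(x-\bar x)-\mu^2\delta^{-1}(x-\bar x),\\
c(\lambda)=\mu\bar x-\delta(\lambda-\bar\lambda),\qquad r(v)=2B\bar x+\delta v,\qquad y_0=(\bar x,\bar\lambda,0).
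\end{gathered}
\end{equation}
Only $F$ depends on the signs, so one evaluation amounts to one value of $F$.

\begin{lemma}\label{lm:embed}
Let (\ref{eq:F}) hold.
\begin{enumerate}
\item If $F$ is strongly monotone with modulus $1/2$, then the economy (\ref{eq:econ}) belongs to $\mathcal M(\delta,\delta K)$.
\item It belongs to $\mathcal W(\delta,\delta\sqrt K,\delta K)$ if for all $\xi$
\begin{equation}\label{eq:onepoint}
\inner{F(\xi),\xi-z^*}\ge\tfrac12\norm{\xi-z^*}^2,\qquad\norm{F(\xi)}\le8\Lambda k^{-1/2}\norm{\xi-z^*}.
\end{equation}
\item In both cases, for any $\epsilon$-approximation $(\hat x,\hat\lambda,\hat v)$, the coordinate $0$ of $\hat x-\bar x$ has the sign $\sigma^*$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $x\ge0$ we have $\xi=x-\bar x\ge-\Lambda\mathbf 1$, so
$$p(x)=\mu\bar\lambda+(4\delta-\mu^2\delta^{-1})\xi+4\delta(F(\xi)-\xi)\ge0.$$
The point $y^*=(\bar x+z^*,\ \bar\lambda-\mu\delta^{-1}z^*,\ 0)$ lies in $\Omega$. The first two blocks of $g(y^*)$ vanish and the third is negative, so (\ref{eq:VI}) holds.

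The modulus $1/2$ of $F$, global or at $z^*$, gives $p$ the modulus $2\delta-\mu^2\delta^{-1}\ge\delta$ in the same sense. Apart from the term $-4\delta F$, the operator $g$ is affine. Its diagonal part has norm at most $\delta$ and its skew part has norm at most $\sqrt2\delta$. So a Lipschitz constant $C$ of $F$, global or at $z^*$, gives $g$ the constant $\delta(4C+3)$. Parts 1 and 2 now follow from (\ref{eq:par}).

Finally, $wa_J\ge\epsilon\sqrt k/9$ and $\norm{z^J}\le\sqrt k/19$. Therefore
\begin{equation}\label{eq:sep}
\epsilon^2\norm{y_0-y^*}^2\le2\epsilon^2\norm{z^*}^2\le\Big(\frac12+\frac{162}{361}\Big)(wa_J)^2<(wa_J)^2,
\end{equation}
which gives part 3.
\end{proof}

\section{Lower bound for strongly monotone operators}

Nested boxes, and the rule that answers a query through its largest unused coordinate, come from nonsmooth convex optimization \cite{NY}. Guzm\'an and Nemirovski \cite{GN} obtained smooth examples by separating the pieces of a maximum with small gaps and smoothing within the gaps. We need no gaps, because our smoothing is not a gradient.

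Let $\phi_1,\dots,\phi_M$ be an ordered list of affine functions with tolerances $\theta_1\ge\dots\ge\theta_M>0$, and let $\Phi=\max_\alpha\phi_\alpha$. Define
\begin{equation}\label{eq:sel}
\begin{gathered}
U_1=1,\qquad U_{\alpha+1}=\min\{U_\alpha,\ (\Phi-\phi_\alpha)/\theta_\alpha\},\\
u_\alpha=U_\alpha-U_{\alpha+1},\qquad G=\sum_\alpha u_\alpha\nabla\phi_\alpha.
\end{gathered}
\end{equation}
The weights $u_\alpha$ are nonnegative, continuous and piecewise affine. They sum to one, because $U_{M+1}=0$. Below, $\Delta$ denotes the difference of the values at two points $\xi$ and $\xi'$.

\begin{lemma}\label{lm:sel}
The operator (\ref{eq:sel}) has the following properties.
\begin{enumerate}
\item If $u_\alpha>0$, then $\phi_\alpha>\Phi-\theta_\alpha$, and $\phi_\alpha>\phi_\beta$ for all $\beta<\alpha$.
\item If $\Phi(\xi)$ is attained among the first $\alpha$ functions, then deleting the other functions does not change $G(\xi)$.
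\item $\inner{\Delta G,\Delta\xi}\ge\frac12\sum_\alpha\theta_\alpha(\Delta u_\alpha)^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $u_\alpha>0$, then $(\Phi-\phi_\alpha)/\theta_\alpha<U_\alpha$. We have $U_\alpha\le1$, and $U_\alpha\le(\Phi-\phi_\beta)/\theta_\beta\le(\Phi-\phi_\beta)/\theta_\alpha$ for $\beta<\alpha$. This gives part 1. In part 2 we have $U_{\alpha+1}=0$, and $U_1,\dots,U_\alpha$ involve only the first $\alpha$ functions.

For part 3 note that $\phi_\alpha+\theta_\alpha U_{\alpha+1}\le\Phi$, with equality when $u_\alpha>0$. Hence the sum $\sum_\alpha\Delta u_\alpha(\phi_\alpha+\theta_\alpha U_{\alpha+1})$ is nonnegative when the brackets are evaluated at $\xi$, and nonpositive when they are evaluated at $\xi'$. Subtracting, and using $\Delta U_\alpha=\Delta u_\alpha+\Delta U_{\alpha+1}$, we obtain
\begin{multline*}
\inner{\Delta G,\Delta\xi}=\sum_\alpha\Delta u_\alpha\Delta\phi_\alpha\ge-\sum_\alpha\theta_\alpha\Delta u_\alpha\Delta U_{\alpha+1}\\
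=\frac12\sum_\alpha\theta_\alpha(\Delta u_\alpha)^2+\frac12\sum_\alpha\theta_\alpha\big((\Delta U_{\alpha+1})^2-(\Delta U_\alpha)^2\big).
\end{multline*}
Since $\Delta U_1=\Delta U_{M+1}=0$, the last sum equals $\sum_{\alpha=2}^M(\theta_{\alpha-1}-\theta_\alpha)(\Delta U_\alpha)^2\ge0$.
\end{proof}

We now choose the list. Let
$$\mathcal B=\{\pm\e_0/(8w),\pm\e_1,\dots,\pm\e_k\},\qquad d_j(\xi)=\max_{b\in\mathcal B}\inner{b,\xi-z^j}.$$
Define affine functions by $\psi_1=0$ and
$$\psi_{j+1}(\xi)=\psi_j(\xi)-\inner{\hat z^j-z^{j-1},\xi-z^j}+\tfrac12\Lambda a_j^2,\qquad1\le j\le J,$$
so that $\nabla\psi_{j+1}=-\hat z^j$. Stage $j\le J$ consists of the $2k+2$ functions
\begin{equation}\label{eq:list}
\psi_j(\xi)+\Lambda a_j\inner{b,\xi-z^j},\qquad b\in\mathcal B.
\end{equation}
Stage $J+1$ consists of $\psi_{J+1}$ alone. We list the stages in increasing order, with an arbitrary order inside each stage. The functions of stage $j$ have tolerance $\Lambda a_j^2/4$.

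Let $\Phi_j$ be the maximum of stage $j$. Thus $\Phi_j=\psi_j+\Lambda a_jd_j$ for $j\le J$, and $\Phi_{J+1}=\psi_{J+1}$. We have $|d_{j+1}-d_j|\le a_{j+1}$ for $j<J$, and
$$\big|\inner{\hat z^j-z^{j-1},\xi-z^j}\big|\le(k+8w^2)a_jd_j\le\tfrac14\Lambda a_jd_j.$$
Therefore, for $1\le j\le J$,
$$0.5\,a_j-1.25\,d_j\le\frac{\Phi_{j+1}-\Phi_j}{\Lambda a_j}\le0.51\,a_j-0.7\,d_j.$$
These estimates give three implications:
\begin{align}
d_j\le a_j/5\ &\Rightarrow\ \Phi_j\le\Phi_{j+1}-\Lambda a_j^2/4,\label{eq:near}\\
d_j>a_j/5\ &\Rightarrow\ d_{j'}\ge a_{j'}\ \text{ for }j<j'\le J,\label{eq:next}\\
d_j\ge a_j\ &\Rightarrow\ \Phi_j>\Phi_{j+1}>\dots>\Phi_{J+1}.\label{eq:far}
\end{align}

\begin{lemma}\label{lm:G}
For any signs and any orders inside the stages, the map $I-G/(18\Lambda)$ is nonexpansive. The operator $F=I+G$ is strongly monotone with modulus $1$ and satisfies (\ref{eq:F}).
\end{lemma}

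\begin{proof}
At any point, the positive weights belong to at most two consecutive stages. Indeed, let $j$ be the first index with $d_j>a_j/5$, and let $j=J+1$ if there is none. By part 1 of Lemma \ref{lm:sel}, the stages before $j$ are excluded by (\ref{eq:near}), and those after $j+1$ by (\ref{eq:next}) and (\ref{eq:far}).

Any segment splits into finitely many pieces on which all weights are affine. On one piece only two stages $j$ and $j+1$, with $j\le J$, have nonzero weights. Let $\xi,\xi'$ be the ends of the piece, and let $\Delta u^j,\Delta u^{j+1}$ be the corresponding blocks of $\Delta u$. Since the weights sum to one,
$$\Delta G=\sum_\alpha\Delta u_\alpha(\nabla\phi_\alpha+\hat z^j).$$
The vector in brackets is $\Lambda a_jb+\hat z^j-z^{j-1}$ in stage $j$. In stage $j+1$ it is $\Lambda a_{j+1}b$, or zero if $j=J$. The matrix with columns $b\in\mathcal B$ has norm $\sqrt2$, and by (\ref{eq:tail})
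$$\sqrt{2k+2}\,\norm{\hat z^j-z^{j-1}}\le2w^2a_j=\Lambda a_j/20.$$
Hence $\norm{\Delta G}\le\frac32\Lambda\big(a_j\norm{\Delta u^j}+a_{j+1}\norm{\Delta u^{j+1}}\big)$. By part 3 of Lemma \ref{lm:sel},
$$\norm{\Delta G}^2\le18\Lambda\sum_\alpha\theta_\alpha(\Delta u_\alpha)^2\le36\Lambda\inner{\Delta G,\Delta\xi}.$$
This says that $\norm{\Delta\xi-\Delta G/(18\Lambda)}\le\norm{\Delta\xi}$. Summing over the pieces proves the first claim. In particular, $G$ is monotone and $36\Lambda$-Lipschitz.

Each $\nabla\phi_\alpha$ has norm at most $w+\Lambda a_1\le\Lambda$, so $\norm G\le\Lambda$. At $z^*$ we have $d_j\le a_j/8$ for all $j$. So only stage $J+1$ has weight there, and $G(z^*)=-z^*$.
\end{proof}

\begin{theorem}\label{th:det}
Let $n\ge2$, $K=L/\delta\ge K_0$ and $0<\epsilon\le1/2$. Every deterministic method that finds an $\epsilon$-approximation on $\mathcal M(\delta,L)$ needs more than $c_0\Psi(n,K,\epsilon)$ evaluations.
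\end{theorem}

\begin{proof}
By (\ref{eq:kJ}) it suffices to defeat a method that makes $kJ$ evaluations. We build the list while the method runs, spending $k$ evaluations on each stage.

When stage $j$ begins, $z^{j-1}$ and $\psi_j$ are already fixed. We first append the two functions (\ref{eq:list}) with $b=\pm\e_0/(8w)$, which involve no new sign.

Suppose the method asks for $F(\xi)$. Among the coordinates $1,\dots,k$ not yet used in this stage, take one, $i$, with the largest $|\xi_i-z^{j-1}_i|$. Choose $\sigma^j_i$ so that
$$|\xi_i-z^j_i|=|\xi_i-z^{j-1}_i|+a_j,$$
and append the two functions with $b=\pm\e_i$.

Whatever signs are chosen later, each unused coordinate $i'$ satisfies $|\xi_{i'}-z^j_{i'}|\le|\xi_i-z^j_i|$. So $\Phi_j(\xi)$ is attained by a function already listed. Moreover $d_j(\xi)\ge a_j$, so by (\ref{eq:far}) the same is true of $\Phi(\xi)$. By part 2 of Lemma \ref{lm:sel}, the value $F(\xi)$ is the same for all completions of the list. We return this value.

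After $kJ$ evaluations, both values of $\sigma^*$ agree with all the answers. By Lemmas \ref{lm:embed} and \ref{lm:G}, the two resulting economies belong to $\mathcal M(\delta,L)$ and have no common $\epsilon$-approximation.
\end{proof}

\begin{corollary}\label{cor:contr}
Let $n\ge2$, $K\ge K_0$ and $0<\epsilon\le1/2$. Consider the maps of $\R^n$ with Euclidean Lipschitz constant at most $1-1/K$. The optimal worst-case number of evaluations with which a deterministic method reduces the distance to the fixed point by the factor $\epsilon$ is $\Theta(\Psi(n,K,\epsilon))$.
\end{corollary}

\begin{proof}
Such a map satisfies (\ref{eq:T}) with $N=n$ and $H=K$, which gives the upper bound. For the lower bound take
$$I-\frac{F}{18\Lambda+1}=\frac{18\Lambda}{18\Lambda+1}\Big(I-\frac{G}{18\Lambda}\Big)$$
and start at the origin. By Lemma \ref{lm:G} and (\ref{eq:par}) this map is in the class, and its fixed point is $z^*$. By (\ref{eq:sep}) the argument of Theorem \ref{th:det} applies.
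\end{proof}

\section{Lower bound for well defined operators}

In the last proof the order of the coordinates depended on the queries, which is not allowed against a randomized method. When monotonicity is needed only at the equilibrium, we can test the coordinates in a fixed order and stop at the first clear failure. Counting the information gained per query is a standard approach in nonsmooth optimization (see \cite{NY,BGP}), and tests at geometric scales also appear in \cite{AllDim}.

Let $\chi(t)=\min\{1,[4t-1]_+\}$, so that $\chi=0$ for $t\le1/4$ and $\chi=1$ for $t\ge1/2$. For $1\le j\le J$ and $1\le i\le k$ define
$$D_j(\xi)=\Big(\frac1k\sum_{i=1}^k(\xi_i-z^j_i)^2\Big)^{1/2},\qquad
S_j=\chi\Big(\frac{D_j}{a_j}\Big),\qquad
t^j_i=\chi\Big(\frac{2|\xi_i-z^j_i|}{a_j}\Big),$$
$$u^j_i=\big[t^j_i-\max_{i'<i}t^j_{i'}\big]_+,\qquad
V_j(\xi)=\sum_{i=1}^ku^j_i\sgn(\xi_i-z^j_i)\e_i.$$
Here an empty maximum is $0$ and $\sgn0=1$. Put $S_0=0$, $S_{J+1}=1$ and
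\begin{equation}\label{eq:Frand}
\begin{gathered}
F_j(\xi)=\xi-z^{j-1}+\Lambda a_jV_j(\xi),\qquad F_{J+1}(\xi)=\xi-z^*,\\
F=\sum_{j=1}^{J+1}(S_j-S_{j-1})F_j.
\end{gathered}
\end{equation}

\begin{lemma}\label{lm:Frand}
For any signs, the operator (\ref{eq:Frand}) satisfies (\ref{eq:F}) and (\ref{eq:onepoint}).
\end{lemma}

\begin{proof}
If $D_j>a_j/5$ and $j<J$, then $D_{j+1}>3a_{j+1}$. So $S_j>0$ implies that all later $S_{j'}$ equal $1$. Thus $F$ is a convex combination of those $F_j$ for which $S_j>0$. Since $\sum_iu^j_i=\max_it^j_i\le1$, we have $\norm{V_j}\le1$ and $\norm{F(\xi)-\xi}\le\Lambda$.

The operator $V_j$ is continuous and piecewise affine. On each affine piece the nonzero weights are the consecutive differences of a sequence $0,t^j_{i_1},t^j_{i_2},\dots$ with $i_1<i_2<\cdots$. Each $t^j_i$ depends only on $\xi_i$, with slope at most $8/a_j$ in absolute value. So $V_j$ is $16/a_j$-Lipschitz, and $F_j$ is $(1+16\Lambda)$-Lipschitz.

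Given a point, let $j$ be the first index with $D_j>a_j/5$, and let $j=J$ if there is none. In a neighborhood of the point, $F=S_jF_j+(1-S_j)F_{j+1}$. The function $S_j$ is $4/a_j$-Lipschitz, and $\norm{F_j-F_{j+1}}\le2\Lambda a_j$ by (\ref{eq:tail}). Hence $F$ is Lipschitz with constant $1+24\Lambda$, locally and therefore globally.

It remains to check (\ref{eq:onepoint}) for each $F_j$ with $S_j(\xi)>0$. This also gives $F(z^*)=0$. The case $j=J+1$ is clear, so let $j\le J$. Then $D_j>a_j/4$, so some $t^j_i$ equals $1$ and $\sum_iu^j_i=1$. If $u^j_i>0$, then $|\xi_i-z^j_i|>a_j/8$, and by (\ref{eq:tail})
$$\sgn(\xi_i-z^j_i)(\xi_i-z^*_i)\ge a_j/8-a_j/19\ge a_j/16.$$
Therefore
$$\inner{F_j(\xi),\xi-z^*}\ge\tfrac12\norm{\xi-z^*}^2-\tfrac12\norm{z^*-z^{j-1}}^2+\tfrac1{16}\Lambda a_j^2\ge\tfrac12\norm{\xi-z^*}^2.$$
Also $\norm{\xi-z^*}\ge\sqrt k(a_j/4-a_j/19)\ge\sqrt k\,a_j/6$, so
$$\norm{F_j(\xi)}\le\norm{\xi-z^*}+(2w+\Lambda)a_j\le8\Lambda k^{-1/2}\norm{\xi-z^*}.$$
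This proves (\ref{eq:onepoint}).
\end{proof}

\begin{theorem}\label{th:rand}
Let $n\ge2$, $0<\epsilon\le1/2$, and let $K\ge K_0$ be given by (\ref{eq:K}). Every randomized method that finds an $\epsilon$-approximation on $\mathcal W(\delta,\ell,L)$ with probability at least $2/3$ needs more than $c_0\Psi(n,K,\epsilon)/100$ evaluations.
\end{theorem}

\begin{proof}
Choose all signs independently and uniformly. By Lemmas \ref{lm:embed} and \ref{lm:Frand}, the economy always belongs to $\mathcal W(\delta,\ell,L)$. We condition on the random choices of the method. It then suffices to show that a deterministic method with $Q\le kJ/100$ queries $\xi^1,\dots,\xi^Q$ finds $\sigma^*$ with probability less than $2/3$.

Call a point \emph{revealing} if $S_J<1$ there. At any other point $F$ does not depend on $\sigma^*$. Let $E$ be the event that some query is revealing. It depends only on the signs $\sigma^j_i$, and outside $E$ the output does not depend on $\sigma^*$. So the probability of success is at most $1/2+\Pr(E)$. If $Q=0$ we are done. Otherwise $kJ\ge100$, and we show that $\Pr(E)\le e^{-5}$.

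Number the positions $(j,i)$ lexicographically from $1$ to $kJ$. A revealing point has \emph{depth} $kJ$. For any other point, let $j$ be the first stage with $S_j=1$ and $i$ the first coordinate with $t^j_i=1$. Its depth is the number of $(j,i)$. We use two observations.

(a) If $\xi$ is known to have depth at most $\pi<kJ$, then $F(\xi)$ can be computed from the first $\pi$ signs. Indeed, let position $\pi$ lie in stage $j$. The earlier stages can be computed completely. If one of them has $S_{j'}=1$, they determine $F(\xi)$. If not, then $S_j=1$, and the weights in $V_j$ vanish after position $\pi$.

(b) Let $\xi$ guess that $\sigma^j_i=\sgn(\xi_i-z^{j-1}_i)$. A wrong guess implies $|\xi_i-z^j_i|\ge a_j$ and $t^j_i=1$. So in a stage with $S_j<1$, where $D_j<a_j/2$, fewer than $k/4$ guesses are wrong. In the first stage with $S_j=1$, no guess before the depth of $\xi$ is wrong.

Fix any sequence of integers $0=\pi_0\le\pi_1\le\dots\le\pi_Q=kJ$, and predict the signs in order as follows. For the positions in $(\pi_{s-1},\pi_s]$ use the guesses of $\xi^s$. To obtain $\xi^s$, simulate the method and answer each earlier query $\xi^{s'}$ by (a) with $\pi=\pi_{s'}$. If the simulation breaks down, predict $+1$. Every prediction depends only on earlier signs, so the number of errors is binomial with parameters $kJ$ and $1/2$.

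On $E$, let $\pi_s$ be the largest depth among the first $s$ queries of the actual run. For this sequence the simulation is correct for as long as there are signs to predict. By (b), each query makes at most one error in its first stage with $S_j=1$. A query that guesses in a stage with $S_j<1$ completes that stage, so each stage has at most one such query. The total number of errors is thus at most $Q+kJ/4\le0.26\,kJ$.

The number of sequences is at most
$$\binom{kJ+Q}{Q}\le\big(e(1+kJ/Q)\big)^Q\le e^{0.06\,kJ}.$$
By Hoeffding's inequality, each of them yields at most $0.26\,kJ$ errors with probability at most $e^{-2(0.24)^2kJ}\le e^{-0.11\,kJ}$. Hence $\Pr(E)\le e^{-0.05\,kJ}\le e^{-5}$, and (\ref{eq:kJ}) completes the proof.
\end{proof}

\section{Complexity of NPCE for monotone operators}

For $\delta=0$, Theorem 4 of \cite{Polyak} gives convergence of EPG without a rate. In this case we measure accuracy by the residual
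$$\operatorname{res}(y)=\norm{y-P_\Omega(y+g(y)/L)}.$$
Let $R$ be the distance from $y_0$ to the set of equilibria. The upper bound below combines Theorem \ref{th:upper} with the recursive regularization of Allen-Zhu \cite{AZ} (see also \cite{LOZ}).

\begin{theorem}\label{th:mono}
Let $n\ge2$ and $0<\epsilon\le1/(4K_0)$. On $\mathcal M(0,L)$, the optimal worst-case number of evaluations with which a deterministic method finds $y\in\Omega$ with $\operatorname{res}(y)\le\epsilon R$ is
$$\Theta\Big(n\ln\Big(1+\frac1{n\epsilon}\Big)\Big).$$
\end{theorem}

\begin{proof}
The stated quantity has the same order as $\min\{n,\epsilon^{-1}\}\ln(2+(n\epsilon)^{-1})$.

For the lower bound consider the subclass $\mathcal M(\delta,L)$ with $\delta=4\epsilon L$. Let $f=y-P_\Omega(y+g(y)/L)$. Adding the projection inequality and (\ref{eq:VI}) gives
$$\inner{Lf+g(y)-g(y^*),\ y^*-y+f}\le0.$$
Hence $\delta\norm{y-y^*}\le2L\operatorname{res}(y)$. So a point with residual at most $\epsilon R$ is a $1/2$-approximation, and Theorem \ref{th:det} applies with $K=1/(4\epsilon)$.

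For the upper bound put $\eta_1=\epsilon$, $\eta_2=\max\{2\epsilon,1/n\}$ and $\eta_{s+1}=2\eta_s$ for $s\ge2$. Let $t$ be the first index with $\eta_{t+1}\ge1$. Let $g_0=g$, and let $y_0^*$ be the equilibrium nearest to $y_0$. For $s=1,\dots,t$ define
$$g_s(y)=g_{s-1}(y)-\eta_sL(y-y_{s-1}).$$
The operator $-g_s$ has modulus $\eta_sL$ and is $3L$-Lipschitz. Let $y_s^*$ solve its VI. Using Theorem \ref{th:upper}, find $y_s\in\Omega$ with
$$\norm{y_s-y_s^*}\le\frac{\eta_s}{2\eta_{s+1}}\norm{y_{s-1}-y_s^*}.$$
The first step has $K=3/\epsilon$ and accuracy $\min\{1/4,n\epsilon/2\}$, so its cost is of the stated order. The other steps together cost $\mathcal O(\sum_{s\ge2}\eta_s^{-1})=\mathcal O(\min\{n,\epsilon^{-1}\})$.

Let $R_s=\norm{y_s-y_s^*}$. Adding the VIs for $y_s^*$ and $y_{s-1}^*$ and using monotonicity gives $\inner{y_s^*-y_{s-1},y_{s-1}^*-y_s^*}\ge0$. So $\norm{y_{s-1}-y_s^*}\le R_{s-1}$, and consequently
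$$\eta_{s+1}R_s\le2^{-s}\epsilon R,\qquad R_s\le R_{s-1}/4,\qquad\norm{y_t-y_{s-1}}\le\tfrac53R_{s-1}.$$
The map $y\mapsto y-P_\Omega(y+g_t(y)/L)$ is $5$-Lipschitz and vanishes at $y_t^*$. Therefore
$$\operatorname{res}(y_t)\le5R_t+\sum_{s=1}^t\eta_s\norm{y_t-y_{s-1}}\le6\epsilon R.$$
It remains to run the method with $\epsilon/6$ in place of $\epsilon$.
\end{proof}

\section{Concluding remarks}

For $n\ge2$, $K\ge K_0$ and $\epsilon\le1/2$, the size, the condition number and the accuracy determine the evaluation complexity of NPCE through the single expression (\ref{eq:Psi}).

By Theorem \ref{th:rand}, in this range the PGP bound $\varkappa^{-2}\ln\epsilon^{-1}$, with $\varkappa=\delta/\ell$, has the optimal order on its class as soon as $n\ge\varkappa^{-2}$. The same holds for the EPG bound $\varkappa^{-1}\ln\epsilon^{-1}$, with $\varkappa=\delta/L$, as soon as $n\ge\varkappa^{-1}$. If both Lipschitz constants are known and $n\ge K$, the better of the two methods has the optimal order.

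By Theorem \ref{th:det}, assuming global strong monotonicity in the setting of EPG does not help deterministic methods. We do not know whether Theorem \ref{th:det} extends to randomized methods in all dimensions.

The results concern evaluations only. A centroid step requires much more arithmetic than a projection step, so Theorem \ref{th:upper} does not improve the operation counts of \cite{Polyak}. Our hard production operators are not constructed as gradients, and we make no claim about economies with potential operators.

\end{document}
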